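\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,paralist,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\bf Step #1.}}

\title{The Sample Complexity of Learning Data Dependency\\ with Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a graphical model that balances accuracy, measured in KL divergence, against the communication cost of message passing. A cost usually makes the best model differ from the true one, so guarantees for well-specified learning do not apply. We determine the answer up to logarithmic factors, for trees and for sparse graphs with cycles. For trees on $d$ nodes, the cost-penalized Chow--Liu estimator reaches $(1+\eta)\mathrm{OPT}+\varepsilon$ from $\tilde O(d/(\eta\varepsilon))$ samples, for every data distribution and every cost. Its excess over the optimum with $n$ samples is $\tilde O(\sqrt{d\cdot\mathrm{OPT}/n}+d/n)$, which is optimal. For bounded-degree Ising models with parameters at most $B$, where $\log d\lesssim B\le\sqrt d$, the same guarantee with fixed $\eta$ takes $\tilde\Theta(Bd^{3/2}/\varepsilon)$ samples, although these models also have only $O(d)$ parameters. The exponent $3/2$ is necessary even when there is no cost, the data come from an Ising model on a known graph of maximum degree four, and the learner may output any Ising model.
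\end{abstract}

\section{Introduction}

Sensors and other networked agents often make a joint decision by passing messages along the edges of a graphical model. The model has to be estimated from data, and each of its edges has a price, since its two ends may be far apart in the physical network. Jang, Song and Yi \cite{jsy} therefore proposed to learn the model that minimizes KL divergence plus communication cost. They gave algorithms for tree models and asked how fast the learnt model approaches the ideal one.

Their answer is an error exponent for recovering the ideal tree exactly. This exponent tends to zero when two candidate trees are nearly tied, although either tree would then serve equally well. It therefore does not tell us how many samples give a model whose accuracy and cost are nearly the best possible.

Existing theory suggests two very different answers. Without cost, a tree model on $d$ nodes is learnt to KL error $\varepsilon$ from $\tilde O(d/\varepsilon)$ samples, in line with its number of parameters. Competing with the best tree when no tree fits the data takes about $d^2/\varepsilon^2$ samples \cite{bgpv}. Cost-efficient learning lies between these cases, because it gives up some accuracy on purpose. For graphs with cycles, it is not clear that counting parameters gives the right answer even without cost.

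Our contributions are as follows. Here $F^\star$ is the optimal value of the objective and $n$ is the number of samples.

\smallskip
\begin{compactenum}[(a)]
\item For trees, the penalized Chow--Liu estimator has excess $\tilde O(\sqrt{dF^\star/n}+d/n)$, with no assumption on the distribution or the cost (Theorem~\ref{thm:tree}). A nearly linear number of samples thus suffices to come within any fixed factor $1+\eta$ of the optimum.

\item This rate is optimal at every level of $F^\star$, already for tree-structured data on a star network (Theorem~\ref{thm:treelow}).

\item For sparse graphs with cycles, the number of samples needed to come within a fixed factor grows as $d^{3/2}$. Penalized maximum likelihood attains this rate for every distribution and cost (Theorem~\ref{thm:ising}). No estimator that outputs an Ising model does better, even for well-specified data on a known graph (Theorem~\ref{thm:isinglow}). In particular, this determines the sample complexity of properly learning bounded-degree Ising models with logarithmic couplings in KL divergence.
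\end{compactenum}

\subsection{Related Work}

The Chow--Liu algorithm \cite{cl} finds the maximum likelihood tree. Its error exponent was computed in \cite{tatw} and extended to communication costs in \cite{jsy}. Finite-sample guarantees for tree-structured data were proved in \cite{bgpv} for KL divergence and in \cite{dp21} for total variation. The quadratic upper and lower bounds for arbitrary data are also in \cite{bgpv}. An oracle inequality for pairwise marginals, with a different algorithm, appears in \cite{bbk}. To our knowledge, no nearly linear bound was known for a multiplicative KL guarantee under misspecification, even without cost. Our proof uses an ordering of the nodes that suits two trees at once, an idea introduced by Daskalakis and Pan \cite{dp17} for identity testing.

For graphs with cycles, structure and parameter recovery \cite{sw,km} needs a number of samples exponential in the coupling strength. The KL bounds of \cite{akn} likewise depend on lower bounds for conditional probabilities. In total variation, an Ising model on a known graph with $M$ parameters can be learnt from $O(M/\varepsilon^2)$ samples at any coupling strength \cite{dmr}. In KL divergence, $\tilde O(M/\varepsilon)$ samples suffice for bounded parameters if the output may be a \emph{mixture} of many models \cite{yb}, but such a mixture has no sparse graph on which to pass messages. For a single model with parameters at most $B$, the usual covering argument gives $\tilde O(BM^2/\varepsilon)$. We show that the truth lies strictly between these two KL bounds.

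Gaps between proper and improper learning are known for misspecified logistic regression \cite{hkl,fklms}. The gap found here is polynomial in the dimension and holds for well-specified data. Our upper bound for cycles uses the theorem of Srebro, Sridharan and Tewari \cite{sst} on smooth losses.

\section{Model and Preliminary}

\subsection{Model}

\head{Physical graph.} A connected network joins a set $V$ of $d\ge2$ nodes. One message from $i$ to $j$ costs $c_{i,j}$, the length of a shortest path between them.

\head{Data samples.} We observe $n\ge2$ independent samples from a distribution $P$ on $\{-1,1\}^V$, which is arbitrary unless stated otherwise. We write $\hat P$ for the empirical distribution, and $\E$ and $\E_n$ for expectations under $P$ and $\hat P$. Logarithms are natural, $H$ is entropy and $D$ is KL divergence. The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line. A tilde on $O$ or $\Theta$ hides logarithmic factors.

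\head{Data graph.} A model is a graph on $V$ together with a distribution that factorizes over it. We consider two classes.

A \emph{tree model} is Markov on a spanning tree $T$. We denote by $P_T$ the one whose edge marginals are those of $P$. It minimizes $\KL{P}{Q}$ among models $Q$ on $T$ \cite{cl}, and
\begin{equation}\label{eq:DT}
D_T:=\KL{P}{P_T}=\sum_{i\in V}H(P_i)-H(P)-\sum_{e\in T}I_e(P),
\end{equation}
where $I_e$ is the mutual information between the ends of $e$.

An \emph{Ising model} on a graph $(V,E)$ has the form
\[
Q(x)\propto\exp\Big(\sum_{i\in V}\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j\Big).
\]
For $M\ge d$ and $B\ge1$, the class $\mathcal I(M,B)$ consists of the Ising models with $d+|E|\le M$ and all parameters in $[-B,B]$.

\subsection{Goal: Near-optimal Accuracy and Cost}

\head{Communication cost.} A \emph{penalty} $\pi$ assigns a value in $[0,\infty]$ to each data graph, and is finite for at least one graph in the class. The asynchronous and synchronous costs of \cite{jsy} are
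\[
C(T)=2\sum_{e\in T}c_e\qquad\text{and}\qquad C(T)=2\,\mathrm{diam}(T)\sum_{e\in T}c_e .
\]
For a trade-off parameter $\gamma\ge0$ we take $\pi=\gamma(C-\min C)$. Subtracting the unavoidable cost leaves the minimizers unchanged and makes a multiplicative guarantee stronger. A hard budget corresponds to a penalty with values $0$ and $\infty$.

\head{Objective.} Writing $\pi(Q)$ for the penalty of the graph of $Q$, we set
\[
F(Q)=\KL{P}{Q}+\pi(Q),\qquad F^\star=\min_QF(Q),
\]
where the minimum is over the chosen class. For trees this is the problem {\bf CDG}$(\infty)$ of \cite{jsy}. We want a model $\hat Q$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:goal}
F(\hat Q)\le(1+\eta)F^\star+\varepsilon .
\end{equation}
We address two questions.

\smallskip
\begin{compactenum}[(a)]
\item How many samples does \eqref{eq:goal} take for trees, and how does the answer depend on the trade-off?
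\item Does the answer change for equally sparse graphs with cycles?
\end{compactenum}

\section{Cost-efficient Learning Algorithms}

\head{Algorithm for trees.} {\bf TREE-ALGO} has two steps.

\smallskip
\begin{compactenum}
\item[\bf S1.] Choose a tree $\hat T$ minimizing $\KL{\hat P}{\hat P_T}+\pi(T)$.
\item[\bf S2.] Let $\tilde P=(1-\frac1n)\hat P+\frac1n\mathrm{Unif}$, and return $\hat Q=\tilde P_{\hat T}$.
\end{compactenum}
\smallskip

Step {\bf S1} is the empirical problem of \cite{jsy}. For the asynchronous cost, it is solved by a maximum weight spanning tree with weights $I_e(\hat P)-2\gamma c_e$. Step {\bf S2} keeps the divergence finite and needs only pairwise marginals. For this cost the whole algorithm runs in polynomial time.

\head{Algorithm for graphs with cycles.} {\bf ISING-ALGO} returns a minimizer of $\KL{\hat P}{Q}+\pi(Q)$ over $\mathcal I(M,B)$. We study its sample complexity only, and do not claim that it can be computed efficiently.

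\section{Estimation Error for Finite Sample Size}

\subsection{Estimation Error for Trees}

\begin{theorem}[Rate of {\bf TREE-ALGO}]\label{thm:tree}
For every $P$, every penalty, $\eta\in(0,1]$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
F(\hat Q)\le(1+\eta)F^\star+\frac r\eta,\qquad\text{where}\quad r=\frac{Kd\log^2(dn/\delta)}{n}.
\]
\end{theorem}

The algorithm does not use $\eta$. Taking $\eta=\min\{1,\sqrt{r/F^\star}\}$ gives
\begin{equation}\label{eq:opt}
F(\hat Q)-F^\star\le2\sqrt{rF^\star}+2r .
\end{equation}
The event in the theorem does not depend on the penalty, so $\gamma$ may be tuned after seeing the data. If {\bf S1} is solved only up to an additive error, as may be necessary for the synchronous cost, the bound of the theorem grows by at most twice that error.

\head{Proof sketch.} Estimating each mutual information separately leaves a total error of order $d/\sqrt n$. We instead write the log-likelihood ratio of two trees as a signed sum of $O(d)$ conditional information densities, each involving at most four nodes. Their means add up to at most the sum of the two trees' divergences from $P$. Each density can be estimated with small \emph{relative} error, and there are only $O(d^4)$ of them. The full proof is in Appendix~\ref{app:tree}.

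\begin{theorem}[Lower bound for trees]\label{thm:treelow}
Let $d\ge3$ and $d/n\le\Delta\le d/8$. Take the asynchronous cost on a physical star with unit links. There is a value of $\gamma$ such that, for every estimator of a tree model, some tree-structured $P$ has $F^\star\le\Delta$ and
\[
F(\hat Q)-F^\star\ge\kappa\sqrt{d\Delta/n}
\]
with probability at least $1/3$.
\end{theorem}

Together with \eqref{eq:opt}, this shows that an excess of $\varepsilon\le\kappa\Delta$ on instances with $F^\star\le\Delta$ takes $\tilde\Theta(d\Delta/\varepsilon^2)$ samples. As communication becomes more expensive, the sample size can thus move from $d/\varepsilon$ to $d^2/\varepsilon^2$, even though the data remain tree-structured.

\head{Proof sketch.} The data consist of independent pairs of nodes. The mutual information of each pair is slightly above or slightly below the price of joining it, and the samples cannot tell which. See Appendix~\ref{app:treelow}.

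\subsection{Estimation Error for Graphs with Cycles}

\begin{theorem}[Rate of {\bf ISING-ALGO}]\label{thm:ising}
For every $P$, every penalty, $\eta\in(0,1]$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
F(\hat Q)\le(1+\eta)F^\star+\frac{KBM^{3/2}\log^4(BMn/\delta)}{\eta n}.
\]
\end{theorem}

\head{Proof sketch.} We split $\log(P/Q)$ at a level $R$. The part below $R$ is handled by counting parameters, and contributes $\tilde O(RM/n)$. The rest is a nonnegative loss with second derivative at most $1/R$, applied to a linear class of $\ell_1$-radius $O(BM)$. It contributes $\tilde O(B^2M^2/(Rn))$. The two terms balance at $R\approx B\sqrt M$. See Appendix~\ref{app:ising}.

\smallskip
Our main result is that no estimator can avoid this loss.

\begin{theorem}[Lower bound for graphs with cycles]\label{thm:isinglow}
There is a constant $K_0$ such that the following holds for all large $d$. Suppose that
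\[
d\le n\le\exp(d^{1/4})\qquad\text{and}\qquad K_0\log n\le B\le\sqrt d .
\]
Then there is a graph $G$ on $d$ nodes, of maximum degree at most four, with the following property. For every estimator that outputs an Ising model $\hat Q$, on any graph and with any parameters, some Ising model $P$ on $G$ with parameters in $[-B,B]$ satisfies
\[
\KL{P}{\hat Q}\ge\frac{\kappa Bd^{3/2}}{n\log d}
\]
with probability at least $1/3$.
\end{theorem}

Here $P\in\mathcal I(3d,B)$. With zero penalty we have $F^\star=0$, so no multiplicative slack helps. For fixed $\eta\in(0,1]$, $d^{-10}\le\varepsilon\le1$ and $K\log d\le B\le\sqrt d$, Theorems~\ref{thm:ising} and~\ref{thm:isinglow} therefore show that the sample complexity of \eqref{eq:goal} over $\mathcal I(3d,B)$ is
\[
\tilde\Theta\big(Bd^{3/2}/\varepsilon\big).
\]
The lower end of the range of $B$ is the natural scale for comparison with trees, since {\bf TREE-ALGO} itself produces parameters as large as order $\log n$.

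\head{Proof sketch.} We build a model with about $d$ rare phases, each of probability about $1/n$. Each phase $s$ has a hidden sign $\sigma(s)$, and four special spins obey $b_1b_2=b_3b_4=\sigma(s)$ in that phase. A learner that has not seen phase $s$ must allow both signs, that is, all $b$ with $b_1b_2b_3b_4=1$. Pairwise statistics cannot distinguish this from $b_1b_2b_3b_4=-1$. We attach $R$ further spins so that the second case can have $\Omega(R)$ more entropy with the same pairwise statistics. This forces a loss of order $R/n$ for each unseen phase.

To make the true distribution an Ising model, each sign must be enforced with strength $R$. Separate couplings would need total strength $dR$. Storing the signs through their Fourier transform needs only about $\sqrt d\,R$, which allows $R\approx B\sqrt d$. The full proof is in Appendix~\ref{app:isinglow}.

\section{Conclusion}

Up to logarithmic factors, learning a tree within a fixed factor of the best balance of accuracy and cost takes a linear number of samples. For sparse Ising models with logarithmic couplings it takes $d^{3/2}$ samples, and penalized maximum likelihood is optimal in both cases. Trees are usually chosen because inference on them is easy. These results show that they also have a statistical advantage that the number of parameters does not explain.

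Our lower bound for cycles does not cover models whose degree and couplings are both constant. We also leave open the exact logarithmic factors and the best dependence on $\eta$ in Theorem~\ref{thm:ising}.

\appendix
\section{Appendix}

\subsection{Preliminary Estimates}

A spin with mean $u$ has entropy $\log2-\varphi(u)$, where
\begin{equation}\label{eq:phi}
\varphi(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .
\end{equation}
This is also the mutual information of two unbiased spins with correlation $u$. For $0\le u<1$ we have $\varphi(u)\le u^2$ and $\varphi'(u)\ge u$.

Let $f(z)=e^{-z}-1+z\ge0$. If $Y=\log(p(X)/q(X))$, where $p,q$ are distributions and $X\sim p$, then $\E e^{-Y}\le1$. Hence
\begin{equation}\label{eq:f}
\E f(Y)\le\E Y=\KL{p}{q}.
\end{equation}
We use the following variant of Bernstein's inequality.

\begin{lemma}\label{lem:bern}
Let $L\ge4$, $u\ge1$ and $\eta\in(0,1]$. Let $Z$ be a real function of a sample with $\E f(Z)\le\mu$. Suppose that either (i) $Z\le L$, or (ii) $\E e^Z\le2$ and $L\ge2\log(32n)$. Then, with probability at least $1-2e^{-u}$,
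\[
|\E_nZ-\E Z|\le\eta\mu+\frac{4Lu}{\eta n}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\pm\eta/(3L)$. We have $e^{\lambda z}\le1+\lambda z+\lambda^2w(z)$ with $w(z)=\frac12z^2e^{|\lambda z|}$. We bound $w$ in three ranges.
\begin{compactitem}
\item For $z\le0$, comparison of power series gives $w(z)\le\frac12z^2e^{|z|/4}\le f(z)$.
\item For $0\le z\le L$, the inequality $f(z)\ge z^2/(2+z)$ gives $w(z)\le z^2\le3Lf(z)$.
\item For $z>L$, we have $w(z)\le16e^{z/2}\le16e^{z-L/2}$. This range is absent in case (i), and contributes at most $1/n$ to $\E w(Z)$ in case (ii).
\end{compactitem}
Thus $\log\E e^{\lambda(Z-\E Z)}\le\lambda^2(3L\mu+1/n)$. By Chernoff's bound, each one-sided deviation exceeds $|\lambda|(3L\mu+1/n)+u/(|\lambda|n)$ with probability at most $e^{-u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

All functions below are defined on the support of $P$. For $A\subseteq V$ let $h_A(x)=-\log P_A(x_A)$, and write unions by juxtaposition. For a node $a$ and disjoint sets $A,S$ not containing it, the conditional information density is
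\[
i(a;A|S)=h_{aS}+h_{AS}-h_{aAS}-h_S=\log\frac{P(x_a|x_A,x_S)}{P(x_a|x_S)} .
\]
Call it \emph{local} if $A$ and $S$ are nonempty and $|A|+|S|\le3$. There are at most $3d^4$ local densities. Each is a log-likelihood ratio, so it satisfies \eqref{eq:f}. It also satisfies $\E e^{i}\le\E[1/P(x_a|x_S)]\le2$.

For a tree $T$ on a subset of $V$, let
\[
\ell_T=\sum_{ab\in T}h_{ab}-\sum_a(\deg_T(a)-1)h_a ,
\]
where $a$ ranges over the nodes of $T$. For a spanning tree, $\ell_T=-\log P_T$.

\begin{lemma}\label{lem:two}
For any spanning trees $T,T'$ there are lists $\mathcal J,\mathcal J'$, each of at most $2d$ local densities, such that
\[
\ell_T-\ell_{T'}=\sum_{i\in\mathcal J}i-\sum_{i\in\mathcal J'}i,\qquad
\sum_{i\in\mathcal J}\E i\le D_T,\qquad\sum_{i\in\mathcal J'}\E i\le D_{T'} .
\]
\end{lemma}

\begin{proof}
We remove nodes from both trees, one at a time. When $k\ge2$ nodes remain, the degrees in the two trees sum to $4k-4$. Some node $v$ therefore has neighborhoods $N,N'$ with $|N|+|N'|\le3$. Both are nonempty, so each has size one or two.

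Let $T-v$ be the tree obtained by deleting $v$ and, if $N=\{a,b\}$, adding the edge $ab$. From the definition of $\ell_T$,
\[
\ell_T-\ell_{T-v}=h_{vN}-h_N+
\begin{cases}0,&|N|=1,\\ i(a;b|v),&N=\{a,b\}.\end{cases}
\]
With $S_v=N\cup N'$, we also have
\[
h_{vN}-h_N=h_{vS_v}-h_{S_v}+i(v;S_v\setminus N\,|\,N),
\]
and the last term is zero or local. The same identities hold for $T'$, with the same set $S_v$.

Repeat this until one node remains, and let $S_v=\emptyset$ for that node. We obtain $\ell_T=\ell_0+\sum_{\mathcal J}i$ and $\ell_{T'}=\ell_0+\sum_{\mathcal J'}i$ with the common term $\ell_0=\sum_v(h_{vS_v}-h_{S_v})$. Every node in $S_v$ is removed after $v$. The chain rule therefore gives
\[
\E\ell_0=\sum_vH(X_v|X_{S_v})\ge H(P).
\]
Since $\E\ell_T=H(P)+D_T$, and likewise for $T'$, the two inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $\Lambda=\log(dn/\delta)$.

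\step{1} Apply Lemma~\ref{lem:bern}(ii) to every local density, with $L=2\log(32n)$, $u=\log(12d^4/\delta)$ and $\eta/3$ in place of $\eta$. By Lemma~\ref{lem:two}, with probability at least $1-\delta/2$, all pairs of trees satisfy
\begin{equation}\label{eq:unif}
|(\E-\E_n)(\ell_T-\ell_{T'})|\le\frac\eta3(D_T+D_{T'})+\frac{Kd\Lambda^2}{\eta n}.
\end{equation}
By the method of types \cite{ct}, $\KL{\hat P_{ab}}{P_{ab}}$ exceeds $\xi$ with probability at most $(n+1)^4e^{-n\xi}$. With probability at least $1-\delta/2$, it is therefore at most $\xi=K\Lambda/n$ for all pairs $a,b$. Assume both events.

\step{2} Root a tree $T$ anywhere. Then $\E_n\log(\hat P_T/P_T)$ is a sum of $d$ conditional divergences of $\hat P$ from $P$, one for each node given its parent. By the chain rule, each lies in $[0,\xi]$. Let $T^\star$ be an optimal tree. Since $\hat T$ minimizes $-\E_n\log\hat P_T+\pi(T)$,
\[
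\E_n\ell_{\hat T}+\pi(\hat T)\le\E_n\ell_{T^\star}+\pi(T^\star)+d\xi .
\]
Write $\hat F=D_{\hat T}+\pi(\hat T)$. Using \eqref{eq:unif} and $\pi\ge0$, we get
\[
\hat F-F^\star\le\frac\eta3(\hat F+F^\star)+\frac{Kd\Lambda^2}{\eta n}.
\]
As $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the claimed bound holds for $\hat F$.

\step{3} It remains to account for the fitted marginals. As in Step 2,
\[
F(\hat Q)-\hat F=\E\log(P_{\hat T}/\tilde P_{\hat T})\le d\max_{a,b}\KL{P_{ab}}{\tilde P_{ab}}.
\]
Let $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities \cite{bm}
\[
\mathsf h^2(p,q)\le\KL{p}{q}\le\big(2+\log\max(p/q)\big)\,\mathsf h^2(p,q).
\]
The first one and convexity give $\mathsf h^2(P_{ab},\tilde P_{ab})\le\xi+2/n$. Since $\tilde P_{ab}\ge1/(4n)$, the second gives $F(\hat Q)-\hat F\le Kd\Lambda^2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:treelow}}\label{app:treelow}

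\begin{proof}
On the star, $\pi(T)$ is $2\gamma$ times the number of edges of $T$ that avoid the hub. Choose $k=\lfloor(d-1)/2\rfloor\ge d/4$ disjoint pairs of leaves. Put $\theta=\sqrt{\Delta/(2d)}$ and $\tau=1/(8\sqrt n)$, so that $\tau\le\theta\le1/4$.

For $\sigma\in\{-1,1\}^k$, let $P_\sigma$ have unbiased spins, with correlation $\theta+\sigma_j\tau$ in pair $j$ and no other dependence. This distribution is Markov on a tree. Set
\[
I_j=\varphi(\theta+\sigma_j\tau),\qquad2\gamma=\tfrac12\big(\varphi(\theta+\tau)+\varphi(\theta-\tau)\big).
\]
By \eqref{eq:DT}, a tree pays $I_j$ if it omits pair $j$, and $2\gamma$ if it contains it. Any set of pairs can be completed to a tree by hub edges. Hence
\[
F^\star=\sum_j\min\{I_j,2\gamma\}\le k\varphi(2\theta)\le\Delta,
\]
and each wrong decision about a pair adds at least $|I_j-2\gamma|\ge\theta\tau$ to the objective.

Flipping one sign changes the law of a sample by at most $6\tau^2$ in $\chi^2$ divergence, and hence in KL divergence. By Pinsker's inequality, the two laws of $n$ samples are within $1/4$ in total variation. For uniform $\sigma$, each decision is thus wrong with probability at least $3/8$. The number of wrong decisions is at most $k$, so it is at least $k/16$ with probability at least $1/3$. For some fixed $\sigma$, the excess is then at least $k\theta\tau/16\ge\kappa\sqrt{d\Delta/n}$ with probability at least $1/3$.
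\end{proof}

\subsection{Proof of Theorem~\ref{thm:ising}}\label{app:ising}

For a class $\mathcal H$ of real functions, the worst-case Rademacher complexity is
\[
\mathfrak R_n=\sup_{x^1,\dots,x^n}\E_\epsilon\sup_{h\in\mathcal H}\Big|\frac1n\sum_{j=1}^n\epsilon_jh(x^j)\Big|,
\]
where the $\epsilon_j$ are independent uniform signs. We use the following published result.

\begin{lemma}[{\cite[Theorem 1]{sst}}]\label{lem:sst}
Consider a nonnegative loss of a prediction and a label, whose derivative in the prediction is $\alpha$-Lipschitz. Suppose that the loss is at most $b$ on the predictions of $\mathcal H$. With probability at least $1-\delta$, the true and empirical risks of every $h\in\mathcal H$ satisfy
\[
\mathcal L(h)\le\hat{\mathcal L}(h)+K\Big(\sqrt{\zeta\hat{\mathcal L}(h)}+\zeta\Big),\qquad
\zeta=\alpha\,\mathfrak R_n^2\log^3n+\frac{b\log(1/\delta)}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
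Put
\[
W=BM,\quad R=4B\sqrt M,\quad\Lambda=\log(BMn/\delta),\quad r=BM^{3/2}\Lambda^4/n .
\]
For $Q\in\mathcal I(M,B)$ let $Y_Q=\log(P/Q)$. The parameters of $Q$ have $\ell_1$-norm at most $W$, and its log-partition function lies in $[0,2W]$. Thus $-\log Q$ is a combination of the functions $1$, $x_i$ and $x_ix_j$ whose coefficients have $\ell_1$-norm at most $3W$. It follows that $Y_Q\le3W$. By the maximal inequality for finitely many Rademacher sums, the class $\{-\log Q\}$ has $\mathfrak R_n\le KW\sqrt{\Lambda/n}$.

Write $y=g(y)+\psi(y)$, where
\[
g(y)=\begin{cases}0,&y\le0,\\ y^2/(2R),&0\le y\le R,\\ y-R/2,&y\ge R.\end{cases}
\]

\step{1} The function $\psi$ is $1$-Lipschitz and at most $R/2$. Its value lies between $0$ and $y$, so $f(\psi(y))\le f(y)$.

Round each parameter toward zero to a multiple of $1/(Mn)$. This changes $Y_Q$ by at most $2/n$ everywhere, and leaves at most $(d^2(2BMn+1))^M\le e^{KM\Lambda}$ distributions. Apply Lemma~\ref{lem:bern}(i) to $\psi(Y_Q)$ for each of them, with $L=R$, $u=KM\Lambda$ and $\mu=\KL{P}{Q}$, as \eqref{eq:f} permits. With probability at least $1-\delta/3$, every $Q\in\mathcal I(M,B)$ satisfies
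\begin{equation}\label{eq:small}
(\E-\E_n)\psi(Y_Q)\le\frac\eta5\KL{P}{Q}+\frac{Kr}\eta .
\end{equation}

\step{2} Regard $g(Y_Q)$ as the loss of the prediction $-\log Q(x)$ on the label $-\log P(x)$. Lemma~\ref{lem:sst} applies with $\alpha=1/R$ and $b=3W$. Since $W^2/R=BM^{3/2}/4$, we have $\zeta\le Kr$.

We also have $g\le f$. This follows from $f(y)\ge y^2/(2+y)$ on $[0,R]$, and from $f(y)\ge y-1$ beyond $R$. Hence $\E g(Y_Q)\le\KL{P}{Q}$. We claim that, with probability at least $1-\delta/3$, every $Q$ satisfies
\begin{equation}\label{eq:large}
(\E-\E_n)g(Y_Q)\le K\Big(\sqrt{r\KL{P}{Q}}+r\Big)\le\frac\eta5\KL{P}{Q}+\frac{Kr}\eta .
\end{equation}
If the empirical risk exceeds the true risk, this is trivial. Otherwise the empirical risk is at most $\KL{P}{Q}$, and the claim follows from Lemma~\ref{lem:sst}.

\step{3} Let $Q^\star$ attain $F^\star$. By Lemma~\ref{lem:bern}(i) with $L=4W$, with probability at least $1-\delta/3$,
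\[
(\E_n-\E)Y_{Q^\star}\le\frac\eta5F^\star+\frac{Kr}\eta .
\]
The definition of $\hat Q$ gives $\E_nY_{\hat Q}+\pi(\hat Q)\le\E_nY_{Q^\star}+\pi(Q^\star)$. Combining these with \eqref{eq:small} and \eqref{eq:large},
\[
F(\hat Q)-F^\star\le\frac{2\eta}5F(\hat Q)+\frac\eta5F^\star+\frac{Kr}\eta .
\]
The theorem follows, since $(1+\eta/5)/(1-2\eta/5)\le1+\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:isinglow}}\label{app:isinglow}

We use cubic expanders. There is a constant $\kappa_0\in(0,1]$ such that, for every even $p\ge4$, some cubic graph on $p$ vertices has at least $\kappa_0j$ edges leaving every set of $j\le p/2$ vertices. For large $p$ this follows from \cite{bol}, and for bounded $p$ any connected cubic graph will do.

\begin{proof}
Let $K_0=4/\kappa_0$. Let $N=2^k$ be the largest power of two with $K_1N^2\sqrt{\log N}\le d$, where $K_1\ge1$ is the constant from Step 3 below. Put
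\begin{gather*}
m=N^2,\qquad\beta=\min\{N,\lfloor\kappa_0B/2\rfloor\},\qquad R=\beta N,\\
\Gamma=20R\sqrt{\log N},\qquad\omega=100n-m+1 .
\end{gather*}
Then $N\ge\kappa\sqrt d/(\log d)^{1/4}$ and $\beta\ge\kappa B/(\log d)^{1/4}$. Hence
\begin{equation}\label{eq:Rm}
Rm=\beta N^3\ge\kappa Bd^{3/2}/\log d .
\end{equation}
For large $d$ we also have $0\le\log\omega\le N$ and $4e^{-R}\le n^{-3}$.

Steps 1 and 2 build a model with large couplings. Step 3 converts it into one with degree four and parameters at most $B$. Steps 4 and 5 prove the lower bound. Encoding gates by quadratic penalties and copying spins to reduce degrees are standard devices.

\step{1} \emph{The model.} Start with a \emph{seed} $s\in\{-1,1\}^{2k}$, which takes $m$ values, and four spins $b_1,\dots,b_4$. Identify a bit $x$ with the spin $(-1)^x$. A \emph{gate} takes two existing bits $x,x'$, creates two new bits $w,w'$, and has the penalty
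\[
(x+x'-w-2w')^2 .
\]
This is a quadratic polynomial in the spins with bounded coefficients. It is zero if $w=x\oplus x'$ and $w'=xx'$. Otherwise it is at least one, and we call the gate \emph{violated}.

For $A\subseteq\{1,\dots,k\}$, our circuit computes the spins
\[
z^i_A=b_i\prod_{a\in A}s_a\quad(i=1,3),\qquad z^i_A=b_i\prod_{a\in A}s_{k+a}\quad(i=2,4).
\]
Here $z^i_\emptyset=b_i$, and every other $z^i_A$ is obtained by one gate from $z^i_{A\setminus\{\max A\}}$ and a seed spin. Another $2k-1$ gates compute the AND $\iota$ of all seed bits. Thus $\iota$ is the indicator of one seed $s^0$. We call the other seeds \emph{rare}. There are at most $6N$ gates. When none is violated, \emph{every circuit spin is a function of $s$ and at most one $b_i$}.

Let $\sigma$ assign a sign to each seed, and write its Fourier expansion as
\[
\sigma(s)=\sum_{A,A'}\hat\sigma(A,A')\prod_{a\in A}s_a\prod_{a\in A'}s_{k+a}.
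\]
Define the quadratic polynomial
\[
\Phi_\sigma=R\sum_{A,A'}\hat\sigma(A,A')\big(z^1_Az^2_{A'}+z^3_Az^4_{A'}\big).
\]
When no gate is violated,
\begin{equation}\label{eq:Phi}
\Phi_\sigma=R\,\sigma(s)(b_1b_2+b_3b_4).
\end{equation}
Finally, add spins $y_1,\dots,y_R$, and write $S=b_1+b_2+b_3+b_4$. The model gives each configuration the weight $e^{\mathcal E_\sigma}$, where
\[
\mathcal E_\sigma=\Phi_\sigma-\Gamma\sum_{\text{gates}}\text{penalty}+\iota\log\omega+S\sum_{j=1}^Ry_j-\frac{RS^2}{16}\log\cosh4 .
\]
This polynomial has degree two, so it defines an Ising model.

\step{2} \emph{Its typical configurations.} An assignment of the circuit spins is determined by the inputs, the violated gates and their outputs. For $v\ge1$, at most $16m(18N)^v\le N^{5v}$ assignments therefore violate exactly $v$ gates.

Call $\sigma$ \emph{regular} if
\begin{compactenum}[(i)]
\item $\Phi_\sigma\le\Gamma v/2$ on every assignment with $v\ge1$ violated gates, and
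\item $R|\hat\sigma(A,A')|\le3\beta\sqrt{\log N}$ for all $A,A'$.
\end{compactenum}
For a fixed assignment we can write $\Phi_\sigma=\sum_sa_s\sigma(s)$, and Parseval's identity gives $\sum_sa_s^2\le4R^2$. For uniform $\sigma$, Hoeffding's inequality shows that (i) fails with probability at most $\sum_{v\ge1}N^{5v}N^{-12v^2}$. Similarly, (ii) fails with probability at most $2N^2N^{-9/2}$. So $\sigma$ is regular with probability at least $0.99$.

Call a configuration \emph{good} if no gate is violated and $b_1b_2=b_3b_4=\sigma(s)$. Summing the last two terms of $\mathcal E_\sigma$ over $y$ in the exponential, and dividing by $2^R$, gives the factor
\[
\Big(\frac{\cosh S}{(\cosh4)^{S^2/16}}\Big)^R .
\]
It equals $1$ for $S\in\{0,\pm4\}$, and is at most $e^R$ for $S=\pm2$.

For each seed, four values of $b$ are good, and all have $S\in\{0,\pm4\}$. By \eqref{eq:Phi}, the good configurations have total weight $4(\omega+m-1)e^{2R}$. The other configurations without violations have $\Phi_\sigma\le0$, and total weight at most $12(\omega+m-1)e^R$. For regular $\sigma$, those with violations have total weight at most
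\[
\omega e^R\sum_{v\ge1}N^{5v}e^{-\Gamma v/2}\le\omega e^R .
\]
Thus, for regular $\sigma$, a configuration fails to be good with probability at most $4e^{-R}\le n^{-3}$.

\step{3} \emph{Reducing degrees and parameters.} Split each nonconstant monomial of $\mathcal E_\sigma$ into \emph{pieces} whose coefficients are at most $\beta$ in absolute value. By (ii), the number of pieces of each monomial can be chosen to be the same for all regular $\sigma$. The gates need $O(N\Gamma/\beta)=O(N^2\sqrt{\log N})$ pieces, and so does $\Phi_\sigma$. The remaining terms need $O(R+N)=O(N^2)$ pieces.

Replace each spin by a block of copies. The size of the block is the least even number that is at least four and at least the number of pieces containing that spin. Place each piece on its own copy or pair of copies, so that each copy carries at most one piece. Join each block by a cubic expander with coupling $B$ on every edge. This uses at most $K_1N^2\sqrt{\log N}\le d$ nodes, for an absolute constant $K_1$. Add isolated unbiased spins to reach $d$ nodes.

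The resulting graph $G$ has maximum degree at most four and does not depend on $\sigma$. Let $J_\sigma$ be the resulting Ising model. Its parameters lie in $[-B,B]$.

Consider a configuration in which $j$ copies in total disagree with the majority of their block, with ties broken in a fixed way. Make all blocks unanimous by flipping these copies. The expander edges add at least $2\kappa_0Bj$ to the log-weight, and the pieces remove at most $2\beta j\le\kappa_0Bj$. The total weight of non-unanimous configurations, relative to that of unanimous ones, is therefore at most
\[
(1+e^{-\kappa_0B})^d-1\le(1+n^{-4})^n-1\le2n^{-3}.
\]
Conditioned on unanimity, the values of the blocks follow the model of Step 1.

Consequently, for regular $\sigma$, conditioning $J_\sigma$ on an event of probability $1-\rho$, with $\rho\le3n^{-3}$, gives the following distribution $P_\sigma$:
\begin{compactitem}
\item Each rare seed has probability $1/(100n)$, and $s^0$ has the remaining probability.
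\item Given $s$, the vector $b$ is uniform subject to $b_1b_2=b_3b_4=\sigma(s)$.
\item Given $s$ and $b$, the $y_j$ are independent with mean $tS/4$, where $t=\tanh4$.
\item No gate is violated, all blocks are unanimous, and the isolated spins are independent and unbiased.
\end{compactitem}
In the third item we used $\tanh S=tS/4$ for $S\in\{0,\pm4\}$. This description defines $P_\sigma$ for every $\sigma$, regular or not.

\step{4} \emph{No Ising model fits both signs.} Let $U$ be a set of rare seeds, and let $\sigma'$ be $\sigma$ with the signs on $U$ reversed. We claim that every Ising model $Q$ satisfies
\begin{equation}\label{eq:key}
\frac{\KL{P_\sigma}{Q}+\KL{P_{\sigma'}}{Q}}2\ge\frac{|U|R}{7000n}.
\end{equation}
Let $\bar P=(P_\sigma+P_{\sigma'})/2$. Under $\bar P$, given $s\in U$, the vector $b$ is uniform subject to $b_1b_2b_3b_4=1$. Define $P^\circ$ in the same way as $\bar P$, except that for $s\in U$ the vector $b$ is uniform subject to $b_1b_2b_3b_4=-1$. In particular, the $y_j$ are still conditionally independent with mean $tS/4$.

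The laws $\bar P$ and $P^\circ$ have the same first and second moments. To see this, fix $s\in U$. Each circuit spin is an affine function of $b$, because it depends on at most one $b_i$. The conditional mean of each $y_j$ is also affine in $b$. So the conditional mean, given $s$ and $b$, of any product of at most two spins is a polynomial of degree at most two in $b$. This polynomial is the same under both laws. Under both, the $b_i$ are unbiased and pairwise independent, so the polynomial has the same average.

Since $\log Q$ has degree at most two, we conclude that
\[
\E_{\bar P}[-\log Q]=\E_{P^\circ}[-\log Q]\ge H(P^\circ).
\]
The left side of \eqref{eq:key} is therefore at least $H(P^\circ)-\frac12(H(P_\sigma)+H(P_{\sigma'}))$.

These three laws have the same distribution of $s$, and agree given $s\notin U$. Fix $s\in U$. Under $P^\circ$ we always have $|S|=2$, so the conditional entropy of $(b,y)$ is
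\[
\log8+R\big(\log2-\varphi(t/2)\big).
\]
Under $\bar P$ we have $|S|=4$ with probability $1/4$, and $S=0$ otherwise. The average of the conditional entropies under $P_\sigma$ and $P_{\sigma'}$ is thus
\[
\log4+R\big(\log2-\varphi(t)/4\big).
\]
By \eqref{eq:phi}, $\varphi(t)/4-\varphi(t/2)\ge t^4/64\ge1/70$. Since $U$ has probability $|U|/(100n)$, this proves \eqref{eq:key}.

\step{5} \emph{Unseen seeds.} Draw $\sigma$ uniformly, and give the estimator $n$ samples from $P_\sigma$. Let $U$ be the set of rare seeds that do not occur in them. The expected number of rare seeds that do occur is at most $(m-1)/100$. By Markov's inequality, $|U|\ge(m-1)/2$ with probability at least $0.98$.

The likelihood of the samples does not depend on the signs on $U$. Given the samples and the estimator's own randomness, $\sigma$ and $\sigma'$ are therefore equally likely. By \eqref{eq:key}, with probability at least $0.49$,
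\begin{equation}\label{eq:fail}
\KL{P_\sigma}{\hat Q}\ge\frac{(m-1)R}{14000n}.
\end{equation}
Hence there is a regular $\sigma$ for which \eqref{eq:fail} has probability at least $0.48$. The laws of $n$ samples from $J_\sigma$ and from $P_\sigma$ differ by at most $n\rho\le0.01$ in total variation. So \eqref{eq:fail} holds with probability at least $0.47$ when the samples come from $J_\sigma$.

Finally, split the sum defining $\KL{J_\sigma}{\hat Q}$ according to the event of Step 3. This gives
\begin{align*}
\KL{J_\sigma}{\hat Q}&\ge(1-\rho)\KL{P_\sigma}{\hat Q}+(1-\rho)\log(1-\rho)+\rho\log\rho\\
&\ge\tfrac12\KL{P_\sigma}{\hat Q}-n^{-2}.
\end{align*}
Together with \eqref{eq:Rm} and \eqref{eq:fail}, this proves the theorem with $P=J_\sigma$.
\end{proof}

\end{document}
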